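\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,xspace,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OGD}{\texttt{OGD}\xspace}
\newcommand{\RMQ}{\texttt{RMQ}\xspace}
\newcommand{\DAQ}{\texttt{DAQ}\xspace}
\newcommand{\BR}{\texttt{BR}\xspace}
\newcommand{\SDSC}{\textbf{SDSC}\xspace}

\begin{document}
\title{A Short Proof of Convergence in\\ Proportional Allocation Auction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{Kelly} mechanism, each agent receives a share of a divisible resource that is proportional to its bid. Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini recently showed that, under a scalar condition met by logarithmic utilities, the induced game is diagonally strictly concave and repeated gradient play converges to its unique Nash equilibrium (NE). For logarithmic utilities, they also bounded the equilibrium gap of dual averaging and proved linear convergence of best responses. This paper gives a short proof of all these statements at full strength. The original proof calls on general theorems about concave games and no-regret learning. Ours needs only calculus and Banach's fixed-point theorem. One directional derivative gives a one-step inequality, from which we obtain the equilibrium and the convergence of both agile and lazy gradient play. As by-products, the gap bound improves by a factor of at least $5/2$, and with logarithmic utilities and vanishing step-sizes the agents converge even if they follow different update rules.
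\end{abstract}

\begin{IEEEkeywords}
Kelly mechanism, learning in games, dual averaging, best response.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Bandwidth and computing capacity must often be divided among agents whose preferences the owner does not know. The \textit{Kelly} or \textit{proportional allocation} mechanism~\cite{kelly} asks each agent for one number and divides the resource in proportion to these bids. Agents who anticipate the effect of their bids play a game, whose equilibria have good welfare guarantees~\cite{johari,maheswaran}. These guarantees are useful only if the agents reach an equilibrium, which leads to the study of repeated play.

Several works address this question. The no-regret analysis of~\cite{evendar} covers linear valuations and concerns time averages. Sequential best responses are shown to converge in~\cite{caballero}, for a related model with fixed budgets. Continuous-time best responses are treated in~\cite{ghosh}, for all concave valuations.

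The closest work is that of Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini~\cite{source}, who study the bids themselves, in discrete time and under budget constraints. Their main result is stated in several parts, namely Theorems~2--5 and Corollary~1 of~\cite{source}. A scalar condition, which logarithmic utilities satisfy, implies \textit{Strong Diagonal Strict Concavity} (\SDSC). The equilibrium is then unique, and it attracts Online Gradient Descent (\OGD) and its lazy version (\RMQ). With logarithmic utilities, dual averaging (\DAQ) has average gap $O(1/\sqrt T)$, and best responses (\BR) converge linearly when the minimum bid is large enough.

The proof in~\cite{source} first computes a Hessian-type matrix entry by entry. It then applies Rosen's theorems~\cite{rosen} for existence and uniqueness, a theorem of Zhou et al.~\cite{zhou} for \OGD, and the convergence and rate theorems of Mertikopoulos and Zhou~\cite{mz} for \RMQ and \DAQ. Meeting the hypotheses of these theorems takes two auxiliary games and a continuity property of the Fenchel coupling.

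\subsection{Contributions}

We prove every part of this result, and we use no statement of~\cite{source,rosen,zhou,mz}.
\begin{enumerate}
\item We obtain the \SDSC criterion from a single directional derivative.
\item We derive existence, uniqueness, and the convergence of \OGD and \RMQ from one inequality. The \DAQ bound follows by telescoping.
\item We read the \BR threshold off the slope of one rational function.
\item As a complement, we show that mixed populations converge under logarithmic utilities.
\end{enumerate}
The following paragraphs explain each saving and identify the ideas that are borrowed.

\medskip
\noindent\textbf{Diagonal concavity.}
The criterion is due to~\cite{source}, as is the idea of applying Cauchy--Schwarz to a diagonal-plus-rank-one form. We observe that its coefficients come from differentiating $q(x)=(1-x)\dot V(x)$ and $xq(x)$. One use of the chain rule and one completed square then replace the two lemmas of~\cite{source}.

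\medskip
\noindent\textbf{Gradient play.}
The main simplification is here. The general theory in~\cite{zhou,mz} is designed to cope with noisy feedback, whereas in our setting the gradient field is exact, Lipschitz and strongly monotone. A small projected step is therefore a contraction. This is the classical argument of Lions and Stampacchia~\cite{lions}, and it settles the equilibrium and \OGD together. Personalized learning rates only change the weights of the norm.

Lazy play is harder, because its score can drift far outside the action set. We measure progress by the Fenchel coupling of~\cite{mz}, written as an elementary integral, and add two observations that we have not seen used for this purpose. First, the gradient at equilibrium can only decrease this energy, so it may be subtracted from each step. The energy then obeys the same inequality as the squared distance. Second, on a box, either the energy $e$ equals the squared distance, or that distance exceeds a fixed constant. Convergence follows by summing the increments of $e+\ln e$. The \DAQ bound is the usual regret computation for dual averaging~\cite{nesterov}, carried out for each agent separately.

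\medskip
\noindent\textbf{Best responses and mixed populations.}
As in~\cite{source}, we show that \BR is a contraction. Working with the inverse of the best response removes the radicals and the Jacobian. Our treatment of mixed populations combines the squeezing argument of Milgrom and Roberts~\cite{milgrom} with a scaling property like that of Yates~\cite{yates}. Maximal ratios of bids are also used in~\cite{caballero}.

\subsection{Paper outline}

Section~\ref{sec:problem} sets up the game. Section~\ref{sec:main} describes the algorithms and contains the whole proof of the result of~\cite{source}. Section~\ref{sec:hetero} states the complement on mixed populations, and Section~\ref{sec:conclusion} closes with an open question.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{maheswaran,source}, in which $n\ge2$ agents compete for one unit of a resource in each round.

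\noindent\textbf{Bidding.} Agent $i$ chooses $z_i\in\cR_i=[\epsilon_i,c_i]$, where $\epsilon_i>0$. We write $\cR=\prod_i\cR_i$ and $C=\sum_ic_i$.

\noindent\textbf{Allocation.} Given a reservation $\delta\ge0$, let $m=\delta+\sum_jz_j$. The share and the utility of agent $i$ are
\begin{align}
x_i(\bm z)=\frac{z_i}{m},\qquad
\varphi_i(\bm z)=V_i(x_i(\bm z))-p_i(z_i).
\end{align}
This defines the stage game $\cG$. The other agents affect $\varphi_i$ only through $s_i(\bm z)=m-z_i$, so we also write $\varphi_i(z_i,s_i)$.

\begin{assumption}\label{ass}
Each valuation $V_i$ is strictly increasing, concave and $\mathcal C^2$ on $(0,1)$. Each payment $p_i$ is convex and $\mathcal C^2$ on $(0,\infty)$.
\end{assumption}

Assumption~\ref{ass} is in force throughout, and it gives $\dot V_i>0$. It is implied by the assumption of~\cite{source}. It also covers \textit{logarithmic utilities}, that is, $V_i(x)=a_i\ln x+d_i$ with $a_i>0$.

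\begin{definition}[Nash Equilibrium]
A profile $\bm z^*\in\cR$ is a NE if each $z_i^*$ maximizes $\varphi_i(\cdot,s_i(\bm z^*))$ over $\cR_i$.
\end{definition}

\noindent\textbf{Notation.} Dots denote derivatives of functions of one variable. We write $\partial_i=\partial/\partial z_i$ and $D_{\bm v}=\sum_jv_j\partial_j$. The map $\Pi_i$ clips a real number to $\cR_i$, and $\Pi$ clips a vector coordinate by coordinate.

\section{Repeated Kelly Game}\label{sec:main}

\subsection{Bidding algorithms}

Let $\bm z(t)$ be the profile in round $t\ge1$. Agent $i$ observes the gradient $\gamma_i(t)=\partial_i\varphi_i(\bm z(t))$ and has a step-size $\eta_t^{(i)}>0$. Initial values are arbitrary unless specified.

\medskip
\noindent\textbf{Online Gradient Descent (\OGD)}~\cite{zinkevich}. The agent plays
\begin{align}
z_i(t+1)=\Pi_i\big(z_i(t)+\eta_t^{(i)}\gamma_i(t)\big).
\end{align}

\noindent\textbf{Lazy gradient play (\RMQ and \DAQ).} The agent keeps a score $y_i(t)\in\mathbb R$ and sets
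\begin{align}\label{e:lazy}
z_i(t)=\Pi_i(y_i(t)),\quad y_i(t+1)=y_i(t)+\eta_t^{(i)}\gamma_i(t).
\end{align}
This is the rule \RMQ of~\cite{source}, with the coefficient of its quadratic regularizer absorbed into the step-size. Dual averaging with a constant step-size, \DAQ, is the case where $y_i(1)=0$ and $\eta_t^{(i)}$ does not depend on $t$.

\medskip
\noindent\textbf{Best response (\BR).} The bid $z_i(t+1)$ maximizes $\varphi_i(\cdot,s_i(\bm z(t)))$ over $\cR_i$.

\medskip
For \OGD and \RMQ, we consider step-sizes such that
\begin{align}\label{e:steps}
\eta_t^{(i)}=\alpha_i\eta_t,\quad\alpha_i>0,\quad
\lim_{T\to\infty}\frac{\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}=0.
\end{align}
This is the hypothesis of~\cite{source} for \RMQ. It is weaker than their hypothesis for \OGD, which is $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The numerator in~\eqref{e:steps} is at least $\eta_1^2$, so the denominator diverges. Hence
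\begin{align}\label{e:drift}
\sum_{t\le T}(A\eta_t^2-B\eta_t)\to-\infty\quad\text{for all }A,B>0.
\end{align}

\subsection{Convergence guarantees}

\begin{definition}[Strong Diagonal Strict Concavity]
For $\bm r>\bm0$, let $\bm H_{\bm r}(\bm z)$ be the matrix with entries $r_i\partial_j\partial_i\varphi_i+r_j\partial_i\partial_j\varphi_j$, so that
\begin{align}\label{e:form}
\bm v^{\intercal}\bm H_{\bm r}\bm v=2\sum_ir_iv_i\,D_{\bm v}\partial_i\varphi_i.
\end{align}
The game is $\SDSC(\bm r)$ if $\bm H_{\bm r}$ is negative definite on $\cR$.
\end{definition}

Put $q_i(x)=(1-x)\dot V_i(x)$ and $L_i=\min_{\cR_i}\ddot p_i$, and define
\begin{align}
&k_i=-\dot q_i+\delta^2L_i,\qquad g_i=-\frac{d}{dx}(xq_i),\\
&\psi_{\bm r}(\bm x)=\Big(\sum_i\frac{r_ig_i(x_i)^2}{k_i(x_i)}\Big)\Big(\sum_i\frac1{r_ik_i(x_i)}\Big).
\end{align}
Expanding gives $k_i=\dot V_i-(1-x)\ddot V_i+\delta^2L_i>0$ and $g_i=(2x-1)\dot V_i-x(1-x)\ddot V_i$, so these are exactly the functions of~\cite{source}. Every share vector $\bm x(\bm z)$ lies in $\Delta=\{\bm x>\bm0:\sum_ix_i\le C/(C+\delta)\}$. Our first theorem contains~\cite[Thm.~2]{source}.

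\begin{theorem}\label{thm:sdsc}
Let $\bm r>\bm 0$.
\begin{enumerate}
\item If $\psi_{\bm r}(\bm x(\bm z))<1$ for all $\bm z\in\cR$, and in particular if $\sup_\Delta\psi_{\bm r}<1$, then $\cG$ is $\SDSC(\bm r)$.
\item For logarithmic utilities and $r_i=1/a_i$, we have $\psi_{\bm r}<(C/(C+\delta))^4$ on $\Delta$. Thus $\cG$ is $\SDSC(\bm r)$ for every $\delta\ge0$, and $\sup_\Delta\psi_{\bm r}<1$ when $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $\bm v\ne\bm0$. Put $\sigma=\sum_iv_i$ and $Q=\sum_ir_ik_iv_i^2>0$. We have $\partial_i\varphi_i=q_i(x_i)/m-\dot p_i(z_i)$, with $D_{\bm v}m=\sigma$ and $D_{\bm v}x_i=(v_i-x_i\sigma)/m$. By the chain rule,
\begin{align*}
m^2D_{\bm v}\partial_i\varphi_i=g_i\sigma-(m^2\ddot p_i-\dot q_i)v_i.
\end{align*}
Now $m^2\ddot p_i-\dot q_i\ge k_i$ and $2g_i\sigma v_i\le g_i^2\sigma^2/k_i+k_iv_i^2$. So~\eqref{e:form} gives
\begin{align*}
m^2\,\bm v^{\intercal}\bm H_{\bm r}\bm v\le\sigma^2\sum_i\frac{r_ig_i^2}{k_i}-Q\le(\psi_{\bm r}-1)Q<0,
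\end{align*}
since $\sigma^2\le Q\sum_i1/(r_ik_i)$ by Cauchy--Schwarz.

For logarithmic utilities, $q_i=a_i(1/x-1)$, so $g_i=a_i$ and $k_i\ge a_i/x^2$. Both factors of $\psi_{\bm r}$ then equal $\sum_ia_i/k_i\le\sum_ix_i^2<(\sum_ix_i)^2$.
\end{IEEEproof}

The restriction $\delta>0$ in the last claim is also made in the proof in~\cite{source}. It is necessary, since the supremum equals $1$ when $\delta=0$.

Given $\bm r$ and the constants $\alpha_i$, we now set
\begin{align*}
F_i=\alpha_i\partial_i\varphi_i,\quad\omega_i=\frac{r_i}{\alpha_i},\quad
\langle\bm u,\bm v\rangle=\sum_i\omega_iu_iv_i,
\end{align*}
and write $\|\cdot\|$ for the associated norm. Each $\Pi_i$ is $1$-Lipschitz, so $\Pi$ is $1$-Lipschitz in this norm.

\begin{lemma}\label{lem:step}
Let $\cG$ be $\SDSC(\bm r)$. There are $\mu,M>0$ such that, with $\beta(\eta)=M^2\eta^2-2\mu\eta$,
\begin{align*}
\|\bm z-\bm z'+\eta(F(\bm z)-F(\bm z'))\|^2\le(1+\beta(\eta))\|\bm z-\bm z'\|^2
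\end{align*}
for all $\bm z,\bm z'\in\cR$ and all $\eta>0$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{e:form}, $2\langle\bm v,D_{\bm v}F\rangle=\bm v^{\intercal}\bm H_{\bm r}\bm v<0$ for $\bm v\ne\bm0$. Compactness of $\cR$ and of the unit sphere gives $\mu,M>0$ with $\langle\bm v,D_{\bm v}F\rangle\le-\mu\|\bm v\|^2$ and $\|D_{\bm v}F\|\le M\|\bm v\|$ on $\cR$. Hence $\|\bm v+\eta D_{\bm v}F\|^2\le(1+\beta(\eta))\|\bm v\|^2$. Take $\bm v=\bm z-\bm z'$ and average $\bm v+\eta D_{\bm v}F$ over the segment from $\bm z'$ to $\bm z$.
\end{IEEEproof}

The next two statements contain~\cite[Cor.~1 and Thm.~3]{source}.

\begin{corollary}\label{cor:ne}
If $\cG$ is $\SDSC(\bm r)$, it has exactly one NE, denoted $\bm z^*$.
\end{corollary}

\begin{IEEEproof}
The diagonal of $\bm H_{\bm r}$ is negative, so $\varphi_i$ is concave in $z_i$. Thus $\bm z^*$ is a NE if and only if
\begin{align}\label{e:vi}
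F_i(\bm z^*)(w-z_i^*)\le0\quad\text{for all $i$ and all }w\in\cR_i.
\end{align}
For any $\eta>0$, this says that $\bm z^*$ is a fixed point of $\bm z\mapsto\Pi(\bm z+\eta F(\bm z))$. When $\eta<2\mu/M^2$, this map is a contraction of $\cR$ by Lemma~\ref{lem:step}, so it has exactly one fixed point.
\end{IEEEproof}

We write $\xi_t=\|\bm z(t)-\bm z^*\|^2$ for the squared distance to the equilibrium.

\begin{theorem}[Convergence of \OGD]\label{thm:ogd}
Let $\cG$ be $\SDSC(\bm r)$. If all agents use \OGD with step-sizes satisfying~\eqref{e:steps}, then $\bm z(t)\to\bm z^*$.
\end{theorem}

\begin{IEEEproof}
Round $t$ applies the map $\bm z\mapsto\Pi(\bm z+\eta_tF(\bm z))$, which fixes $\bm z^*$. By Lemma~\ref{lem:step}, $\xi_{T+1}\le\xi_1\exp\sum_{t\le T}\beta(\eta_t)$. This tends to $0$ by~\eqref{e:drift}.
\end{IEEEproof}

We turn to lazy play. For logarithmic utilities, \cite{source} measures the deviation from equilibrium by
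\begin{align}
\overline{\mathrm{Gap}}_T=\frac1T\sum_{t=1}^T\sum_i\frac{\gamma_i(t)}{a_i}\,(z_i^*-z_i(t)).
\end{align}

\begin{theorem}[Convergence of \RMQ and \DAQ]\label{thm:lazy}
\leavevmode
\begin{enumerate}
\item Let $\cG$ be $\SDSC(\bm r)$. If all agents use \RMQ with step-sizes satisfying~\eqref{e:steps}, then $\bm z(t)\to\bm z^*$.
\item Let the utilities be logarithmic, with $p_i(z)=z$ and $\epsilon_i=\epsilon\le a_i$. If all agents use \DAQ with $\eta^{(i)}=\epsilon c_i/(a_i\sqrt T)$, then
\begin{align}\label{e:gap}
\overline{\mathrm{Gap}}_T\le\frac{C}{\epsilon\sqrt T}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Define the energy of a score $y\in\mathbb R$ by
\begin{align}
E_i(y)&=2\int_{z_i^*}^y(\Pi_iu-z_i^*)\,du\nonumber\\
&=(\Pi_iy-z_i^*)^2+2\,|y-\Pi_iy|\,|\Pi_iy-z_i^*|.\label{e:energy}
\end{align}
Its derivative is $2$-Lipschitz, so
\begin{align}\label{e:taylor}
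E_i(y+v)\le E_i(y)+2v(\Pi_iy-z_i^*)+v^2.
\end{align}

\textit{Part 1.} Let $e_t=\sum_i\omega_iE_i(y_i(t))$, so that $e_t\ge\xi_t$. Split the increment of the scores as $\bm v+\eta_tF(\bm z^*)$, where $\bm v=\eta_t(F(\bm z(t))-F(\bm z^*))$. By~\eqref{e:vi}, $\dot E_i(y)F_i(\bm z^*)\le0$ for every $y\in\mathbb R$. Adding $\eta_tF(\bm z^*)$ to $\bm y(t)+\bm v$ therefore does not increase the energy. Applying~\eqref{e:taylor} to $\bm v$, and then Lemma~\ref{lem:step}, we get
\begin{align}\label{e:descent}
e_{t+1}-e_t\le\|\bm z(t)-\bm z^*+\bm v\|^2-\xi_t\le\beta(\eta_t)\,\xi_t.
\end{align}
If some $e_t$ is zero, then so are all later ones, and we are done. Assume that none is.

Choose $\kappa\in(0,1]$ below all the nonzero numbers of the form $\omega_i(\epsilon_i-z_i^*)^2$ or $\omega_i(c_i-z_i^*)^2$. If $e_t\ne\xi_t$, then by~\eqref{e:energy} some $z_i(t)$ is an endpoint of $\cR_i$ other than $z_i^*$, and so $\xi_t\ge\kappa$. In all cases, therefore,
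\begin{align*}
\kappa\le\xi_t+\frac{\xi_t}{e_t}\le K,\quad\text{where }K=1+(\operatorname{diam}\cR)^2.
\end{align*}
The function $\Psi(e)=e+\ln e$ is increasing and concave, so~\eqref{e:descent} gives
\begin{align}
\Psi(e_{t+1})-\Psi(e_t)&\le\Big(\xi_t+\frac{\xi_t}{e_t}\Big)\beta(\eta_t)\nonumber\\
&\le KM^2\eta_t^2-2\kappa\mu\,\eta_t.\label{e:log}
\end{align}
Summing and using~\eqref{e:drift}, we find $\Psi(e_t)\to-\infty$. Hence $\xi_t\le e_t\to0$.

\textit{Part 2.} Here $\gamma_i=a_i(1/z_i-1/m)-1$ lies in $[-1,a_i/\epsilon]$, so $|\eta^{(i)}\gamma_i(t)|\le c_i/\sqrt T$. Also $E_i\ge0$ and $E_i(0)=(z_i^*)^2-\epsilon^2\le c_i^2$. Summing~\eqref{e:taylor} along~\eqref{e:lazy} yields
\begin{align*}
2\eta^{(i)}\sum_{t\le T}\gamma_i(t)(z_i^*-z_i(t))\le E_i(0)+c_i^2\le2c_i^2.
\end{align*}
Divide by $2\eta^{(i)}a_iT=2\epsilon c_i\sqrt T$ and sum over $i$.
\end{IEEEproof}

Theorem~\ref{thm:lazy} contains~\cite[Thm.~4]{source}, whose bound $(C+4n\max_ic_i)/(2\epsilon\sqrt T)$ is at least $5/2$ times the bound~\eqref{e:gap}. Unlike their counterparts in~\cite{source}, Theorem~\ref{thm:ogd} and Part~1 do not require the valuations to be affine images of one function. The step-sizes need not be nonincreasing, as they are in~\cite{mz}. Moreover, \eqref{e:log} shows that lazy play converges linearly when $\eta_t$ is a sufficiently small constant.

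It remains to treat best responses, which are the subject of~\cite[Thm.~5]{source}. For logarithmic utilities, the marginal utility of a bid $b$ can be written as
\begin{align}\label{e:marginal}
\partial_i\varphi_i(b,s)=\frac{a_i}{b+b^2/s}-\dot p_i(b).
\end{align}
It is strictly decreasing in $b$ and increasing in $s$.

\begin{theorem}[Convergence of \BR]\label{thm:br}
Let the utilities be logarithmic, with $p_i(z)=z$ and $\epsilon_i=\epsilon$. Suppose that
\begin{align}\label{e:threshold}
s_{\min}\triangleq(n-1)\epsilon+\delta>\frac{(\sqrt n-1)^2}{\sqrt n}\max_ia_i.
\end{align}
If all agents use \BR, then there is $\rho\in(0,1)$ such that $\|\bm z(t+1)-\bm z^*\|_p\le\rho^t\|\bm z(1)-\bm z^*\|_p$ for all $t$ and all $1\le p\le\infty$.
\end{theorem}

\begin{IEEEproof}
The expression~\eqref{e:marginal} vanishes exactly when $s=S_i(b)\triangleq b^2/(a_i-b)$. The function $S_i$ is an increasing bijection from $(0,a_i)$ to $(0,\infty)$, so the best response to $s$ is $\Pi_i(S_i^{-1}(s))$.

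The slope $\dot S_i(b)=a_i^2/(a_i-b)^2-1$ is strictly increasing. It equals $n-1$ at $b=a_i(1-1/\sqrt n)$, where $S_i=a_i(\sqrt n-1)^2/\sqrt n<s_{\min}$. So there is $\rho\in(0,1)$ such that every $S_i^{-1}$ is $\rho/(n-1)$-Lipschitz on $[s_{\min},\infty)$. Since $s_i\ge s_{\min}$ on $\cR$,
\begin{align*}
|z_i(t+1)-z_i^*|\le\frac{\rho}{n-1}\sum_{j\ne i}|z_j(t)-z_j^*|.
\end{align*}
Averaging over $j\ne i$ is an average of $n-1$ cyclic shifts, so it does not increase any $\ell^p$ norm.
\end{IEEEproof}

This completes the proof of the result of~\cite{source}.

\section{Heterogeneous Dynamics}\label{sec:hetero}

Populations that mix update rules are studied in~\cite{source} by simulation, and their analysis is left open. For logarithmic utilities, \eqref{e:marginal} shows that multiplying all equilibrium bids by $\lambda^2>1$ multiplies each best response by at most $\lambda$. This gives a second convergence proof, which treats the three rules at once.

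\begin{theorem}\label{thm:mixed}
Let the utilities be logarithmic. Suppose that each agent uses \BR, or uses \OGD or \RMQ with its own step-sizes satisfying $\eta_t^{(i)}\to0$ and $\sum_t\eta_t^{(i)}=\infty$. Then $\bm z(t)\to\bm z^*$. If all agents use \BR, then $\max_i|\ln(z_i(t)/z_i^*)|$ is at least halved in each round, whether or not~\eqref{e:threshold} holds.
\end{theorem}

The proof is in the supplementary material. The oscillations reported in~\cite{source} occur with constant step-sizes, which the theorem excludes.

\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof of the convergence guarantees of~\cite{source} for the repeated Kelly game. The scalar condition yields a one-step inequality, and this inequality controls the equilibrium, agile play and lazy play. With logarithmic utilities and vanishing step-sizes, the agents need not even share an update rule. We do not know whether gradient play converges for all valuations satisfying Assumption~\ref{ass}, without diagonal concavity.

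\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:mixed}}

Fix $\lambda>1$, and suppose that $\bm z(t)\le\lambda^2\bm z^*$ for all large $t$. We claim that $\limsup_tz_i(t)\le b\triangleq\lambda z_i^*$ for each $i$.

We may assume $b<c_i$. Then $z_i^*<c_i$, so $\partial_i\varphi_i(\bm z^*)\le0$ by~\eqref{e:vi}. For large $t$ and every $w\in[b,c_i]$, formula~\eqref{e:marginal} gives
\begin{align}
\partial_i\varphi_i\big(w,s_i(\bm z(t))\big)&\le\partial_i\varphi_i\big(\lambda z_i^*,\lambda^2s_i(\bm z^*)\big)\triangleq-\nu\nonumber\\
&<\partial_i\varphi_i(\bm z^*)\le0.\label{e:push}
\end{align}
If agent $i$ uses \BR, its next bid is therefore at most $b$. Otherwise, let $u(t)$ be its bid under \OGD or its score under \RMQ, and let $G$ bound $|\partial_i\varphi_i|$ on $\cR$. Considering the cases $u(t)\ge b$ and $u(t)<b$, we obtain
\begin{align*}
u(t+1)\le\max\big\{u(t)-\nu\eta_t^{(i)},\;b+G\eta_t^{(i)}\big\}.
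\end{align*}
For any $\theta>0$, eventually $G\eta_t^{(i)}\le\theta$. Since $\sum_t\eta_t^{(i)}=\infty$, the sequence $u(t)$ then enters $(-\infty,b+\theta]$ and never leaves it. As $z_i(t)=\Pi_i(u(t))$, the claim follows.

Let $\Lambda=\max\{1,\max_i\limsup_tz_i(t)/z_i^*\}$, which is finite. The claim gives $\Lambda\le\lambda$ for every $\lambda>\sqrt\Lambda$. Hence $\Lambda\le\sqrt\Lambda$, and so $\Lambda=1$.

For $0<\lambda<1$, the same argument applies with all inequalities reversed and with $\epsilon_i$ in place of $c_i$. It shows that $\Lambda'=\min\{1,\min_i\liminf_tz_i(t)/z_i^*\}$ satisfies $\Lambda'\ge\sqrt{\Lambda'}$. Because the minimum bids are positive, $\Lambda'>0$, and so $\Lambda'=1$. This proves $\bm z(t)\to\bm z^*$.

Finally, suppose that all agents use \BR, and let $\ell=\max_i|\ln(z_i(t)/z_i^*)|$. If $\ell=0$, the profile stays at $\bm z^*$. Otherwise, apply~\eqref{e:push} in round $t$ with $\lambda=\exp(\ell/2)$, and its reverse with $\lambda=\exp(-\ell/2)$. This gives $|\ln(z_i(t+1)/z_i^*)|\le\ell/2$ for all $i$. \hfill$\blacksquare$

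\end{document}
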